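# Functionally Robust Pricing Attains the Minimax Regret Rate for Smooth Convex or Concave Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the functionally robust model of Hu, Li and Mehrotra, a retailer maximizes worst-case profit over all decreasing convex (or concave) demand functions whose mean squared fitting error exceeds the minimum by at most $\rho$. We ask whether this improves the profit earned under the true demand function. We assume that the true function is three times continuously differentiable, with nonvanishing curvature and a nondegenerate interior optimal price. The $n$ test prices follow a smooth positive density, and the noise is independent and sub-Gaussian.

We show that robustness acts as kernel smoothing. For $\rho$ between a multiple of $\log n/n$ and a small constant, the worst-case demand is, up to a controlled remainder, the true demand minus an explicit margin plus a kernel average of the noise. The same holds for its slope. This yields a central limit theorem and a bias–variance formula for the robust price. For $\rho$ of order $n^{-5/7}$ its expected regret is $O(n^{-4/7})$, the minimax rate. Optimizing against the best fit loses at least order $n^{-2/5}$ on every such demand function. When the purchase price is positive, a simple correction of the order quantity makes the joint decision minimax rate optimal as well.

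**Key Words:** Functionally robust optimization, Pricing and order quantity, Shape-constrained regression, Minimax regret

## 1 Introduction

A retailer who buys $x$ units at cost $p$ each and offers them at price $s$ earns
$$s\min\{x,f(s)\}-px,$$
where $f$ is the demand function. Suppose that $f$ is known only through its shape and through noisy observations. The *nominal* approach fits a function of that shape by least squares and optimizes against the fit. Hu, Li and Mehrotra (2019) proposed to optimize instead against the worst function of that shape whose fitting error is within a tolerance. They showed how to solve this model, and they observed in simulation that its prices earn more than nominal prices under the *true* demand function.

This is not what a maximin rule is designed to do. We explain why it happens, how large the gain is, and how the tolerance should be chosen.

### 1.1 Model Formulation

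Let $T$ be a compact interval whose interior contains the decision region $\mathfrak S=[\underline s,\overline s]$, and let $0\le p<\underline s$. We observe $y_i=f(t_i)+\xi_i$ at deterministic test prices $t_1\le\dots\le t_n$ in $T$. Repeated prices are allowed.

Let $\mathfrak F$ consist of the nonnegative, continuous, nonincreasing functions on $[t_1,t_n]$ that are convex (the *convex case*, $\varsigma=1$) or concave (the *concave case*, $\varsigma=-1$). Put
$$\mathrm{Err}(d)^2=\frac1n\sum_i(y_i-d(t_i))^2,\qquad \epsilon_{min}=\min_{d\in\mathfrak F}\mathrm{Err}(d),$$
$$\mathfrak D_\rho=\{d\in\mathfrak F:\mathrm{Err}(d)^2\le\epsilon_{min}^2+\rho\}.$$
The relative tolerance $\kappa$ of Hu et al. corresponds to $\rho=(\kappa^2-1)\epsilon_{min}^2$. Their model is
$$\max_{s\in\mathfrak S,\,x\ge0}\ \min_{d\in\mathfrak D_\rho}\ \{s\min\{x,d(s)\}-px\}.\tag{FRP}$$
As they show, it is solved through the *lower envelope*
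$$\underline d_\rho(s)=\min_{d\in\mathfrak D_\rho}d(s).$$
The robust price $s_\rho$ is any measurably chosen maximizer of $\underline\pi(s)=(s-p)\underline d_\rho(s)$. The robust order quantity is $\underline d_\rho(s_\rho)$.

We make the following assumptions, for some $M\ge1$.

**(A1)** $f\in C^3(T)$ is nonnegative and nonincreasing, $|f^{(j)}|\le M$ for $0\le j\le3$, and $\varsigma f''\ge1/M$.

**(A2)** There is a density $w\in C^1(T)$ with $1/M\le w\le M$ and $|w'|\le M$ such that, for every interval $I\subseteq T$, the fraction of test prices in $I$ is within $Mn^{-2/5}$ of $\int_Iw$.

**(A3)** The $\xi_i$ are independent with mean zero and $\mathbb E\exp(\xi_i^2/M^2)\le2$. Their variances are $\sigma^2(t_i)$, where $\sigma\ge1/M$ is continuous.

**(A4)** The profit $\pi(s)=(s-p)f(s)$ satisfies $\pi(s^*)-\pi(s)\ge(s-s^*)^2/M$ on $\mathfrak S$, for some interior point $s^*$.

Assumption (A2) covers independent draws from $w$ (almost surely, for large $n$). It also covers quantile grids with as few as $n^{2/5}$ distinct prices. The regrets of a price and of a joint decision are
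$$\mathcal R(s)=\pi(s^*)-\pi(s),\qquad \mathcal R(s,x)=\mathcal R(s)+(s-p)(f(s)-x)_++p(x-f(s))_+ .$$
Unless stated otherwise, the constants $C$, the constants in $O(\cdot)$, and the meaning of "large $n$" depend only on $M,T,\mathfrak S,p$.

### 1.2 A Motivating Example

Hu et al. simulated 100 data sets from one convex demand function. The price computed from the best fit lost up to 20.6% of the optimal profit. The robust price with $\kappa=1.2$ lost at most 8.7%, and the mean loss also fell.

The mechanism is easiest to see in the concave case. An optimal price depends on the slope of demand, and the slope of a least squares fit is noisy because its linear pieces are short. An adversary who wants to lower demand at $s$ does so most cheaply by cutting the fit with a chord. The larger $\rho$ is, the longer the chord, and its slope is essentially that of a regression line through all the observations it spans. The adversary therefore smooths the data, with a bandwidth set by $\rho$.

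### 1.3 Literature Review

Whether robust decisions outperform nominal ones has been studied mainly for stochastic programs. Lam (2021) shows that, in smooth fixed-dimensional problems, robustification cannot improve the first-order distribution of the regret. Anderson and Philpott (2022) and Lam and Wang (2026) study when expected performance can nevertheless improve. Duchi and Namkoong (2019) construct particular problems on which a robust solution has a faster rate. Here the rate improves on every instance that satisfies (A1)–(A4), although the true profit is smooth.

Pointwise theory for convex least squares is due to Mammen (1991) and Groeneboom et al. (2001). Dümbgen et al. (2004) obtained uniform rates, and Bracale et al. (2025) use such fits for pricing. Proposition 2.2 and Lemma 2.3 below adapt the standard optimality conditions and knot-spacing argument of this literature. The extremum of a convex fit converges at rate $n^{-1/5}$ (Deng et al. 2020), which suggests our lower bound for the nominal price. Doss (2019) studies fits constrained at one point in the regime $\rho\asymp1/n$.

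Our kernels $\psi$ are those of Dümbgen (2003). He derived them from least favorable perturbations, in the spirit of Donoho (1994), and built confidence bands from them. It is also classical that kernel estimators locate an extremum at rate $n^{-2/7}$ (Eddy 1980, Müller 1985). Neither the kernels nor this rate is new. What is new, to our knowledge, is that the maximin model reproduces these smoothers in both value and slope, with the consequences for its decisions.

### 1.4 Contributions and Organization of this Paper

Section 2 determines the worst-case demand function. Its main result, Theorem 2.6, is an expansion of $\underline d_\rho$ and $\underline d_\rho'$ that is uniform in the price and the tolerance. Section 3 draws three conclusions under (A1)–(A4).

- If $\rho\to0$ and $n\rho/\log^6n\to\infty$, the expected regret of the robust price is an explicit combination of $\rho^{4/5}$ and $n^{-1}\rho^{-3/5}$, up to smaller terms (Theorem 3.2).
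- The nominal price has expected regret at least of order $n^{-2/5}$ (Theorem 3.3). Every choice $\rho=n^{-a}$ with $1/2<a<1$ is therefore better by a power of $n$.
- The choice $\kappa=1+n^{-5/7}$ attains the minimax rate $n^{-4/7}$. With a corrected order quantity and $p>0$, the joint decision attains its minimax rate $n^{-3/7}$ (Theorem 3.4).

Corollary 3.5 extends the upper bound to other smooth decision problems. Section 4 works out an example, and Section 5 concludes.

## 2 Properties of the Worst-Case Demand Function

This section uses only (A1)–(A3). The following functions are defined on $[-1,1]$ and vanish elsewhere.

| | $\psi(z)$ | $q$ | $\bar\psi=\int\psi$ | $K_0(z)$ | $K_1(z)$ |
|---|---|---|---|---|---|
| convex | $1-3\lvert z\rvert+2z^2$ | $4$ | $1/3$ | $2-3\lvert z\rvert$ | $9\,\mathrm{sgn}\,z-12z$ |
| concave | $1-z^2$ | $2$ | $4/3$ | $1/2$ | $3z/2$ |

Let $K=\psi/\bar\psi$, so that $K_1=-K'$. With $c=|f''|$, define the *bandwidth* and the *margin*
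$$h_\rho(s)=\Big(\frac{5q^2\rho}{4\bar\psi\,c(s)^2w(s)}\Big)^{1/5},\qquad \Delta_\rho(s)=\frac{c(s)h_\rho(s)^2}{q}.\tag{1}$$
Write $P_n\phi=n^{-1}\sum_i\phi(t_i)$, $Q_n\phi=n^{-1}\sum_i\xi_i\phi(t_i)$ and $\|\phi\|_n^2=P_n\phi^2$. We identify sets with their indicators. Put
$$Z_{s,h}(\phi)=\frac1{nw(s)h}\sum_i\xi_i\,\phi\Big(\frac{t_i-s}{h}\Big).$$
Let $\omega\le4M$ be the sum of the moduli of continuity of $f'''$ and $w'$, and set
$$\ell=(\log n/n)^{1/5},\qquad \theta(h)=h+(\ell/h)^{3/2},\qquad r(h)=h^2+(\ell/h)^3+h\,\omega(h).$$
For $\ell\le h\le1$ we have $\theta^2\le2r\le C\theta$. We also have $\ell^2/h\le\theta^2$, because $\theta\ge h^{1/3}(\ell/h)$.

If $\phi$ vanishes outside an interval $I$ and has total variation $\mathrm{TV}(\phi)$, summation by parts gives
$$|Q_n\phi|\le\mathrm{TV}(\phi)\sup_{I'\subseteq I}|Q_n(I')|,\qquad \Big|P_n\phi-\int\phi w\Big|\le C\ell^2\,\mathrm{TV}(\phi),\tag{2}$$
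where $I'$ ranges over intervals. By the sub-Gaussian tail bound and a union bound, there is an event $E_n$ of probability at least $1-n^{-3}$ on which, for every interval $I$,
$$|Q_n(I)|\le C\ell^{5/2}P_n(I)^{1/2}\le C\ell^{5/2}(|I|+\ell^2)^{1/2}.\tag{3}$$
In particular, $Z_{s,h}(\phi)=O(h^2(\ell/h)^{5/2})$ when $h\ge\ell$ and $\phi$ is one of the kernels above. **The rest of this section takes place on $E_n$, for large $n$.**

### 2.1 Optimality Conditions

For $s\in\mathfrak S$ and $0\le\lambda\le1$, let $g=g_\lambda$ solve
$$\min_{d\in\mathfrak F}\ \tfrac12\mathrm{Err}(d)^2+\lambda d(s).\tag{4}$$
Linear interpolation at $t_1,\dots,t_n,s$ preserves $\mathfrak F$. Hence a minimizer exists and can be taken piecewise linear. Its values at the test prices are unique, and so is $g(s)$ when $\lambda>0$. We take $g_0$ to interpolate the least squares fitted values. A *knot* is a point where the slope of $g$ changes.

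Fix compact intervals $U$ and $T'$ such that each of $\mathfrak S,U,T',T$ lies in the interior of the next.

**Proposition 2.1** *We have $\|g-f\|_n^2\le C(\lambda+\ell^{5/2}\log n)$. For every $\beta>0$, if $\lambda$ is small enough and $n$ is large enough, every subinterval of $T'$ of length $\beta$ contains a knot.*

**Proof:** If $d\ge0$ is nonincreasing, then $Q_nd=\int_0^\infty Q_n(\{d>v\})\,dv$. Now $P_n(\{d>v\})\le\min\{1,\|d\|_n^2/v^2\}$, and it vanishes for $v\ge\sqrt n\|d\|_n$. So (3) gives
$$|Q_nd|\le C\ell^{5/2}(\log n)\|d\|_n.\tag{5}$$
Comparing $g$ with $f$ in (4) gives $\|g-f\|_n^2\le2Q_n(g-f)+2\lambda f(s)$. With (5), this proves the first claim.

Since $g$ is monotone and $f$ is Lipschitz, a deviation $|g-f|\ge\beta'$ at a point of $T'$ persists, at half that size, on an interval whose length depends only on $\beta'$. Thus $\sup_{T'}|g-f|\to0$ as $\lambda\to0$ and $n\to\infty$. On an interval of length $\beta$ where $g$ is affine, a second difference shows that $\max|g-f|\ge\beta^2/(16M)$. □

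Call a knot *inner* if it is neither the first nor the last. From now on $\lambda$ is small enough that every linear piece meeting $U$ has inner knots as its endpoints. Define the residual measure
$$\nu=\frac1n\sum_i(g(t_i)-y_i)\delta_{t_i}+\lambda\delta_s .$$

**Proposition 2.2** *Every inner knot $a$ satisfies $\varsigma\nu(\{a\})\ge0$. For inner knots $a<b$ there is a weight $\chi$, with $\mathbf 1_{(a,b)}\le\chi\le\mathbf 1_{[a,b]}$, such that*
$$\varsigma\nu(\chi\phi)\ge0\ \text{ for convex }\phi\in C^2,\qquad \nu(\chi\phi)=0\ \text{ for affine }\phi.\tag{6}$$
*The weights of two adjacent blocks add up to one at their common knot.*

**Proof:** Let $a_0$ and $b_0$ be the first and last knots. For $v\in(a_0,b_0)$, let $G_v\le0$ be the tent function supported on $[a_0,b_0]$ whose slope increases by one at $v$. Put $H(v)=\nu(G_v)$. Then $H$ is piecewise linear and $H''=\nu$ on $(a_0,b_0)$.

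For small $\beta>0$, the function $g+\beta\varsigma G_v$ has the required curvature. It equals $g$ near $t_1$ and $t_n$, so it is also nonincreasing and nonnegative. If $v$ is a knot, the same holds for small $\beta<0$. Optimality in (4) therefore gives $\varsigma H\ge0$, with equality at the knots.

At an inner knot $a$ it follows that $\varsigma H'(a-)\le0\le\varsigma H'(a+)$. Hence $\varsigma\nu(\{a\})\ge0$, and $H'(a+)=\alpha_a\nu(\{a\})$ for some $\alpha_a\in[0,1]$. Set $\chi(a)=\alpha_a$ and $\chi(b)=1-\alpha_b$. Then $(H\mathbf 1_{[a,b]})''=\chi\nu$, so $\nu(\chi\phi)=\int_a^bH\phi''$. □

### 2.2 Behavior Away from the Selling Price

Let $e=\varsigma(g-f)$. The function $e(t)+Mt^2$ is convex.

**Lemma 2.3** *Let $J\subseteq U$ be an interval and let $n^{-1/4}\le\eta\le1$. Suppose that*
$$|Q_n(I)|\le C\eta^2\max\{\eta,|I'|\}\quad\text{for all intervals }I\subseteq I'\text{ such that }I'\text{ meets }J.\tag{7}$$
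*The following hold at points of $J$ at distance at least $C\eta$ from its ends.*

*(1). If $b>s$ is a knot, then $e(b)\ge-C\eta^2$, $e'(b+)\le C\eta$, and $P_n(|e|\mathbf 1_{(b,b+\eta)})\le C\eta^3$. The mirror statements hold at knots $a<s$.*

*(2). Every $d\in\mathfrak D_0$ satisfies $|d-f|\le C\eta^2$.*

By (3), condition (7) holds with $J=U$ and $\eta=\ell$. For later use, note that the proof needs only $1/(2M)\le\varsigma f''\le2M$, and it uses the residuals $y_i-f(t_i)$ only through (7).

**Proof:** Consider a linear piece of $g$ that meets $J$, has length $L\ge\eta$, and carries no mass of $\lambda\delta_s$. Let $m=\max|e|$ on the piece. Since $|e''|\asymp1$ there, we have $m\ge L^2/C$ and $|e'|\le Cm/L$. Hence $|e|\ge m/2$ on a subinterval of length $L/C$, and $P_n(\chi e^2)\ge m^2L/C$ by (A2). By (6), $\nu(\chi(f-g))\ge0$. With (2) and (7), this gives
$$P_n(\chi e^2)\le Q_n(\chi(g-f))\le Cm\eta^2L.$$
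Thus $m\le C\eta^2$ and $L\le C\eta$.

(1). We can now choose knots $b=b_0<b_1<\dots<b_4$ with $\eta\le b_j-b_{j-1}\le C\eta$. Let $\chi_j$ be the weight of $[b_{j-1},b_j]$. Taking $\phi=1$ in (6) gives $|P_n(\chi_je)|\le C\eta^3$. So each block contains a point $v_j$ with $|e(v_j)|\le C\eta^2$.

The convex function $e(t)+M(t-b)^2$ differs from $e$ by $O(\eta^2)$ on these blocks. Extrapolating it from $v_2$ and $v_4$ gives $e\ge-C\eta^2$ on $[b,b_1]$. Together with $|P_n(\chi_1e)|\le C\eta^3$, this gives $P_n(\chi_1|e|)\le C\eta^3$. Its difference quotient between $b$ and $v_2$ gives $e'(b+)\le C\eta$.

(2). Let $\lambda=0$. On each side of a point $t$, the same construction gives two points at which $|e|\le C\eta^2$. They are at least $\eta$ apart and within $C\eta$ of $t$. Convex interpolation bounds $e(t)$ above, and extrapolation bounds it below.

Any $d\in\mathfrak D_0$ agrees with $g_0$ at the test prices, and every subinterval of $T$ of length $\eta$ contains a test price. The same two steps therefore apply to $d$. □

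### 2.3 Behavior Near the Selling Price

Fix $s\in\mathfrak S$ that is not a test price. In this subsection $c,c',w,w'$ denote values at $s$. We index the multiplier by a bandwidth $k$:
$$\Delta(k)=ck^2/q,\qquad \lambda=\lambda(k)=\bar\psi wk\Delta(k),\qquad C_1\ell\le k\le1/C_1,\tag{8}$$
where $C_1$ is a sufficiently large constant. Write $\Delta,\theta,r$ for the values at $k$, and let $u=f-g$. Let $a$ be the last knot before $s$ and $b$ the first knot after $s$.

For affine $\phi$, (6) reads
$$P_n(\chi u\phi)+Q_n(\chi\phi)=\lambda\phi(s)\tag{9}$$
on $[a,b]$. If $s$ is a knot, (9) also holds on $[a,s]$ and on $[s,b]$, with $\lambda$ replaced by $\lambda_-\ge0$ and $\lambda_+\ge0$ respectively. Here $\lambda_-+\lambda_+=\lambda$. If $s$ is not a knot, we put $\lambda_\pm=\lambda/2$.

**Lemma 2.4** *The point $s$ is a knot in the convex case and is not a knot in the concave case. In both cases,*
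$$a=s-k+O(k\theta),\qquad b=s+k+O(k\theta),\qquad u(t)=\Delta\psi\Big(\frac{t-s}k\Big)+O(k^2\theta)\ \text{ on }[a,b].$$

**Proof:** *The ends of the window.* Let $L=b-a$ and $W=L+\ell$. By Proposition 2.1, $W$ is as small as we wish. Lemma 2.3 gives $e'(a-)\ge-C\ell$ and $e'(b+)\le C\ell$. Since $e'(t)+2Mt$ is nondecreasing, all one-sided derivatives of $e$ on $[a,b]$ are $O(W)$. In particular,
$$e(b+v)\ge e(b)-CWv\qquad\text{for }0\le v\le\ell .$$
Let $v_0=(\ell^3/W)^{1/2}\in[\ell^{3/2},\ell]$. By (A2), $P_n((b,b+v_0))\ge v_0/C$. Averaging over this interval and using Lemma 2.3 gives $e(b)\le CWv_0+C\ell^3/v_0$. Also $e(b)\ge-C\ell^2$, and the same bounds hold at $a$. Therefore
$$|u(a)|+|u(b)|\le C(W\ell^3)^{1/2},\qquad |u'|\le CW\ \text{ and }\ |u|\le CW^2\ \text{ on }[a,b].$$

Taking $\phi=1$ in (9) gives $\lambda\le CW^3$. Since $C_1$ is large, this forces $L\ge k/C$ and $W\asymp L$. Hence $\vartheta=\theta(L)$ is small, and $u(a),u(b)=O(L^2\vartheta)$. By (2) and (3), each of the equations (9), on a block $B$ with multiplier $\lambda_B$, becomes
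$$w\int_Bu\phi=\lambda_B\phi(s)+O(L^3\vartheta)\qquad\text{if }|\phi|\le1\text{ on }B.\tag{10}$$
On each linear piece of $g$ in $[a,b]$ we have $u''=\varsigma c+O(L)$. So if $s$ is not a knot, then $u(t)=-\varsigma c(t-a)(b-t)/2+O(L^2\vartheta)$, and (10) with $\phi=1$ gives
$$-\varsigma cwL^3/12=\lambda+O(L^3\vartheta).\tag{11}$$

*Concave case.* Since $\nu(\{s\})=\lambda>0$, Proposition 2.2 shows that $s$ is not a knot. As $\lambda=cw(2k)^3/12$, (11) gives $L=2k(1+O(\vartheta))$. Taking $\phi(t)=(t-s)/L$ in (10) gives $(a+b)/2=s+O(L\vartheta)$.

*Convex case.* Here (11) is impossible, so $s$ is a knot. Let $L_-=s-a$ and $L_+=b-s$. For $0\le v\le L_\pm$,
$$u(s\pm v)=u(s)(1-v/L_\pm)-cv(L_\pm-v)/2+O(L^2\vartheta).$$
Taking $\phi=v/L_\pm$ in (10) gives
$$L_\pm\big(u(s)-cL_\pm^2/4\big)=O(L^3\vartheta).$$
Applied to the longer side, this shows that $u(s)\ge L^2/C$. Since $|u'|\le CL$ and $u$ is $O(L^2\vartheta)$ at $a$ and $b$, both sides have length at least $L/C$. Consequently $L_\pm=(L/2)(1+O(\vartheta))$ and $u(s)=c(L/2)^2/4+O(L^2\vartheta)$.

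Now $\phi=1$ on $[a,b]$ gives $\lambda=cw(L/2)^3/12+O(L^3\vartheta)$. As $\lambda=cwk^3/12$, we again get $L=2k(1+O(\vartheta))$.

In both cases $\vartheta\asymp\theta$, and substituting into the formulas for $u$ completes the proof. □

The next step improves the relative error from $\theta$ to $r$. This is possible because $\psi(\pm1)=0$, so the random ends of the window matter only to second order. Define the *effective slope*
$$\gamma=\big(\lambda_-g'(s-)+\lambda_+g'(s+)\big)/\lambda .$$

**Proposition 2.5** *Under (8),*
$$g(s)=f(s)-\Delta+Z_{s,k}(K_0)+O(k^2r),\tag{12}$$
$$\gamma=f'(s)+\Delta\Big(\frac{2w'}{5w}-\frac{c'}{5c}\Big)+\frac{Z_{s,k}(K_1)}k+O(kr).\tag{13}$$

**Proof:** Let $\tilde g$ extend the one or two affine pieces of $g$ on $[a,b]$ to the whole line. We have $\Delta\psi''=f''(s)k^2$ for $0<|z|<1$. Taylor's formula therefore gives, for $|z|\le1$,
$$(f-\tilde g)(s+kz)=\Delta\psi(z)+\zeta(z)+f'''(s)k^3z^3/6+O(k^3\omega(k)).$$
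Here $\zeta$ is the difference between the quadratic Taylor polynomial of $f$ and $\tilde g+\Delta\psi$. It is continuous and affine on each side of $0$, and it is affine throughout in the concave case. By Lemma 2.4, $\zeta$ and its slopes are $O(k^2\theta)$.

Let $\phi(z)$ have bounded coefficients and be affine on each side of $0$ in the convex case, or affine in the concave case. Apply (9) to $\phi((t-s)/k)$, adding the two one-sided equations in the convex case. We make three replacements.

- We replace $P_n$ by $w(t)\,dt$ in the term containing $u$. By (2), the error is $O(k^2\ell^2)=O(k^3\theta^2)$.
- We replace $u$ on $[a,b]$ by $f-\tilde g$ on $[s-k,s+k]$. The two intervals differ by length $O(k\theta)$, and the integrand there is $O(k^2\theta)$. The error is $O(k^3\theta^2)$.
- We make the same change of interval in the noise term. By (2) and (3), the error is $O(\ell^{5/2}(k\theta)^{1/2})$. This is $O(k^3\theta^2)$ because $(\ell/k)^{5/2}\le\theta^{5/3}$.

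Next we substitute $w(s+kz)=w+w'kz+O(k\omega(k))$ and divide by $wk$. In the convex case $\int_0^1z\psi=0$, and in the concave case $\phi$ is affine. So in both cases
$$\int\Delta\psi\phi=\frac{\lambda}{2wk}\big(\phi(0+)+\phi(0-)\big).$$
Subtracting this identity leaves
$$\int_{-1}^1\zeta\phi+\Xi(\phi)=m\big(\phi(0+)-\phi(0-)\big)+O(k^2r),\tag{14}$$
where $m=(\lambda_+-\lambda_-)/(2wk)$ and
$$\Xi(\phi)=Z_{s,k}(\phi)+\int_{-1}^1\Big(\frac{\varsigma c'k^3z^3}6+\frac{w'}wk\Delta z\psi(z)\Big)\phi(z)\,dz.$$

Take $\phi=K_0$. Then $\int\zeta K_0=\zeta(0)$, and $\Xi(K_0)=Z_{s,k}(K_0)$ by symmetry. Since $u(s)=\Delta+\zeta(0)$, this proves (12).

For (13), let $\bar\zeta=(\zeta'(0+)+\zeta'(0-))/2$, and note that $\int\zeta K_1=\bar\zeta$. In the concave case $m=0$ and $k(\gamma-f'(s))=-\bar\zeta$.

In the convex case, $\phi=\mathrm{sgn}$ in (14) gives $m=O(k^2\theta)$. We also have
$$\lambda_\pm/\lambda=\tfrac12\pm3m/\Delta,\qquad k\big(g'(s\pm)-f'(s)\big)=\pm3\Delta-\zeta'(0\pm).$$
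Hence $k(\gamma-f'(s))=18m-\bar\zeta+O(k^2\theta^2)$. The jump of $K_1$ at $0$ is exactly $18$.

In both cases, then, (14) with $\phi=K_1$ gives $k(\gamma-f'(s))=\Xi(K_1)+O(k^2r)$. Direct integration gives $\int z\psi K_1=2/5$ and $\varsigma\int z^3K_1=-6/(5q)$, which yields (13). □

### 2.4 The Lower Envelope

**Theorem 2.6** *Assume (A1)–(A3). There is a constant $C$ such that the following holds on $E_n$ for large $n$, simultaneously for all $\rho\in[C\log n/n,\,1/C]$. The envelope $\underline d_\rho$ is Lipschitz on $\mathfrak S$ and, with $h=h_\rho(s)$,*
$$\underline d_\rho(s)=f(s)-\Delta_\rho(s)+Z_{s,h}(K)+O(h^2r(h))\quad\text{for all }s\in\mathfrak S,\tag{15}$$
$$\underline d_\rho'(s)=f'(s)-\Delta_\rho'(s)+h^{-1}Z_{s,h}(K_1)+O(h\,r(h))\quad\text{for almost all }s\in\mathfrak S.\tag{16}$$
*In particular, $\underline d_\rho\le f$ on $\mathfrak S$.*

**Proof:** The members of $\mathfrak D_\rho$ are uniformly bounded and are all convex or all concave. They are therefore uniformly Lipschitz on $\mathfrak S$, and their infimum is Lipschitz. By continuity, it suffices to consider $s$ that is not a test price.

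*Step 1: integrating along the multiplier.* Let $\varrho(\lambda)=\mathrm{Err}(g_\lambda)^2-\epsilon_{min}^2$. It is continuous in $\lambda$, because the fitted values are unique. The optimal value of (4) is continuous and concave in $\lambda$, with supergradient $g_\lambda(s)$. Thus $g_\lambda(s)$ is nonincreasing in $\lambda$ and, for $\lambda=\lambda(k)$,
$$g_\lambda(s)+\frac{\varrho(\lambda)}{2\lambda}=\frac1\lambda\int_0^\lambda g_{\lambda'}(s)\,d\lambda'=\frac3{k^3}\int_0^kj^2g_{\lambda(j)}(s)\,dj.$$

For $j\ge C_1\ell$ we insert (12). For $j\le C_1\ell$, the value $g_{\lambda(j)}(s)$ lies between $g_{\lambda(C_1\ell)}(s)$ and $g_0(s)$. It is therefore $f(s)+O(\ell^2)$, by (12) and Lemma 2.3. In that range we also have $j^2Z_{s,j}(K_0)=O(j\ell^3)$. Using the main terms of (12) for these small $j$ as well thus costs only $O(\ell^5/k^3)$.

In both the convex and the concave case,
$$\frac3{k^2}\int_{|v|}^kjK_0(v/j)\,dj=K(v/k)\qquad(|v|\le k).$$
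We conclude that
$$g_\lambda(s)+\frac{\varrho(\lambda)}{2\lambda}=f(s)-\tfrac35\Delta(k)+Z_{s,k}(K)+O(k^2r(k)).\tag{17}$$

*Step 2: the value.* By (1), $\rho=\frac45\lambda(h)\Delta(h)$. Subtracting (12) from (17) gives
$$\varrho(\lambda(k))=\tfrac45\lambda(k)\Delta(k)\big(1+O(\theta(k))\big)=\rho\,(k/h)^5\big(1+O(\theta(k))\big).$$
So there is $k\in[h/2,2h]$ with $\varrho(\lambda(k))=\rho$, and it satisfies $k/h=1+O(\theta)$. For this $k$, optimality in (4) shows that $g=g_{\lambda(k)}$ minimizes $d(s)$ over $\mathfrak D_\rho$. Hence (17) becomes
$$\underline d_\rho(s)=f(s)-\Delta(h)\Big(\tfrac35(k/h)^2+\tfrac25(h/k)^3\Big)+Z_{s,k}(K)+O(h^2r).$$
The expression in large parentheses is stationary at $k=h$, so it equals $1+O(\theta^2)$. By (2) and (3), replacing $k$ by $h$ in $Z_{s,k}(K)$ or $Z_{s,k}(K_1)$ costs $O(h^{-1}\ell^{5/2}(h\theta)^{1/2})=O(h^2\theta^2)$. This proves (15). Since $Z_{s,h}(K)$ and $h^2r$ are $O(h^2\theta)$, it also gives $\underline d_\rho\le f$.

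*Step 3: the slope.* We claim that $\underline d_\rho'(s)=\gamma$ whenever this derivative exists. In the concave case, $\underline d_\rho\le g$ with equality at $s$, and $g$ is differentiable at $s$. The claim follows.

In the convex case, for small $|v|$ let $g^v$ equal $g$ outside $(a,b)$ and interpolate linearly the points
$$(a,g(a)),\qquad (s+v,\,g(s)+\gamma v),\qquad (b,g(b)).$$
Since $a,s,b$ are knots, $g^v\in\mathfrak F$. In this paragraph, the constants in $O(v^2)$ may depend on the data. At the test prices in $(s,b)$,
$$g^v(t)-g(t)=v\big(\gamma-g'(s+)\big)\frac{b-t}{b-s}+O(v^2),$$
and the mirror formula holds on $(a,s)$. By (9) and the definition of $\gamma$,
$$\mathrm{Err}(g^v)^2-\mathrm{Err}(g)^2=-2v\sum_\pm\lambda_\pm\big(\gamma-g'(s\pm)\big)+O(v^2)=O(v^2).$$
Mixing $g^v$ with $g_0$, with weight $O(v^2)$ on $g_0$, therefore produces a member of $\mathfrak D_\rho$. So $\underline d_\rho(s+v)\le\underline d_\rho(s)+\gamma v+O(v^2)$ for both signs of $v$, which proves the claim.

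Finally, $\Delta_\rho$ is proportional to $c^{1/5}w^{-2/5}$. Hence (13), with $k=h(1+O(\theta))$, gives (16). □

The last assertion of the theorem means that, on $E_n$, the optimal value of (FRP) is a valid lower bound on the profit that the robust decision earns.

## 3 Regret of the Robust and Nominal Decisions

### 3.1 The Robust Price

Let $\rho_n\to0$ be deterministic, with $n\rho_n/\log n\to\infty$. Put $h_n=h_{\rho_n}(s^*)$ and
$$Y_n=(nh_n)^{-1/2}\max_I\Big|\sum_{t_i\in I}\xi_i\Big|,$$
where $I$ ranges over the subintervals of $[s^*-Ch_n,s^*+Ch_n]$. By (A2), (A3) and Doob's inequality, $\mathbb EY_n^4\le C$. The next proof is the usual stability argument under quadratic growth (Bonnans and Shapiro 2000).

**Proposition 3.1** *Assume (A1)–(A4). On $E_n$, once $\theta(h_n)$ is small enough, every $\rho$ within a constant factor of $\rho_n$ satisfies*
$$|s_\rho-s^*|\le Ch_n\theta(h_n),\qquad |s_\rho-s^*|\le C\big(h_n^2+h_nr(h_n)+Y_n(nh_n^3)^{-1/2}\big).$$

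**Proof:** Let $D=\underline\pi-\pi$. By (A4) and the optimality of $s_\rho$,
$$(s_\rho-s^*)^2/M\le\mathcal R(s_\rho)\le D(s_\rho)-D(s^*).$$
So $|s_\rho-s^*|$ is at most $M$ times any Lipschitz constant of $D$ between $s^*$ and $s_\rho$. Theorem 2.6 gives the constant $Ch_n\theta(h_n)$ on all of $\mathfrak S$, which is the first bound.

For $|s-s^*|\le h_n$, the terms $Z_{s,h}$ in (15) and (16) are at most $CY_n(nh_n)^{-1/2}$, by (2). This gives the second bound. □

Let $\bar h=h_\rho\rho^{-1/5}$ and $\bar\Delta=\Delta_\rho\rho^{-2/5}$. Neither depends on $\rho$. Define
$$\mu=-\frac{\big[(s-p)\bar\Delta(s)\big]'}{|\pi''(s)|}\bigg|_{s=s^*},\qquad \tau^2=\frac{(s^*-p)^2\sigma^2(s^*)\int K_1^2}{\pi''(s^*)^2\,w(s^*)\,\bar h(s^*)^3}.$$
Here $\int K_1^2$ equals $42$ in the convex case and $3/2$ in the concave case.

**Theorem 3.2** *Fix $f,w,\sigma$ satisfying (A1)–(A4). Let $\rho=\rho_n\to0$ with $n\rho/\log^6n\to\infty$, and put $a_n=\rho^{2/5}+n^{-1/2}\rho^{-3/10}$. Then*
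$$s_\rho-s^*=\mu\rho^{2/5}+\tau n^{-1/2}\rho^{-3/10}N_n+o_P(a_n),$$
*where $N_n$ converges in distribution to $N(0,1)$. Moreover,*
$$\mathbb E\,\mathcal R(s_\rho)=\frac{|\pi''(s^*)|}2\Big(\mu^2\rho^{4/5}+\frac{\tau^2}{n\rho^{3/5}}\Big)+o(a_n^2).\tag{18}$$

**Proof:** We have $a_n\asymp h_n^2+(nh_n^3)^{-1/2}$. The condition on $\rho$ gives $\ell^3/h_n^2=o((nh_n^3)^{-1/2})$, so $h_nr(h_n)=o(a_n)$. Let $J_n$ be the interval centered at $s^*$ whose radius is twice the first bound in Proposition 3.1. Its length is $o(h_n)$.

For $s\in J_n$, consider the difference $K_1((t-s)/h_\rho(s))-K_1((t-s^*)/h_n)$. It is a function of total variation $o(1)$ plus bounded multiples of the indicators of at most three intervals. These intervals lie in deterministic neighborhoods of $s^*$ and $s^*\pm h_n$ of length $o(h_n)$. By (2) and Kolmogorov's inequality,
$$\sup_{s\in J_n}\big|Z_{s,h_\rho(s)}(K_1)-Z_{s^*,h_n}(K_1)\big|=o_P\big((nh_n)^{-1/2}\big).$$
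Also, $Z_{s,h}(K)=o_P(a_n)$ uniformly on $J_n$. Theorem 2.6 now gives $\underline\pi'=\pi'+\Gamma_n+o_P(a_n)$, uniformly almost everywhere on $J_n$, where
$$\Gamma_n=|\pi''(s^*)|\,\mu\rho^{2/5}+(s^*-p)\,h_n^{-1}Z_{s^*,h_n}(K_1).$$

The Lipschitz function $\underline\pi$ has an interior maximum at $s_\rho$. In every neighborhood of $s_\rho$, its derivative is therefore nonnegative on a set of positive measure and nonpositive on a set of positive measure. Hence $\pi'(s_\rho)+\Gamma_n=o_P(a_n)$. Since $s_\rho-s^*=O_P(a_n)$,
$$s_\rho-s^*=\Gamma_n/|\pi''(s^*)|+o_P(a_n).$$
The random part of $\Gamma_n/|\pi''(s^*)|$ is a centered sum of independent terms, with variance $(1+o(1))\tau^2n^{-1}\rho^{-3/5}$. Lyapunov's theorem proves the first claim.

By Proposition 3.1 and $\mathbb EY_n^4\le C$, the variables $\mathbf 1_{E_n}(s_\rho-s^*)^2/a_n^2$ are uniformly integrable. The complement of $E_n$ contributes $O(n^{-3})=o(a_n^2)$ to the expected regret. A Taylor expansion of $\pi$ gives (18). □

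The regret first falls and then rises as the tolerance grows. If $\mu\ne0$, the main term of (18) is minimized at
$$\rho=\Big(\frac{3\tau^2}{4\mu^2n}\Big)^{5/7}.$$

### 3.2 The Nominal Price

**Theorem 3.3** *Fix $f,w,\sigma$ satisfying (A1)–(A4). Let $\hat s$ maximize $(s-p)\hat d(s)$ over $\mathfrak S$, where $\hat d$ is any least squares fit in $\mathfrak F$ or is the envelope $\underline d_0$. There is $c_0>0$ such that*
$$\liminf_{n\to\infty}\Pr\big(\mathcal R(\hat s)\ge c_0n^{-2/5}\big)>0.$$

**Proof:** We show that, with probability bounded away from zero, the noise imitates a small change of demand that moves the price.

Let $v=n^{-1/5}$. Choose a smooth $\varphi$ supported in $[-1,1]$, with $\varphi(0)=0$, $\varphi'(0)>0$ and $|\varphi''|\le1/(2M)$. Put
$$f_1(t)=f(t)+v^2\varphi\big((t-s^*)/v\big).$$
Let $S_n(z)$ be $(nv^3)^{-1}$ times the sum of $y_i-f_1(t_i)$ over $t_i\in(s^*,s^*+vz]$ if $z\ge0$, and over $t_i\in(s^*+vz,s^*]$ if $z<0$. For a small fixed $\beta\in(0,1)$, let
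$$B_n=\{|S_n(z)|\le\beta^3(1+|z|)\text{ for all }z\}.$$

We first show that $\liminf\Pr(B_n)>0$. For $|z|\ge z_*\ge1$, the increments of $S_n$ from $\pm z_*$ are centered and have variance at most $C|z|$. By Kolmogorov's inequality on dyadic ranges, they all stay below $\beta^3|z|$ in absolute value with probability at least $1-C\beta^{-6}/z_*$. This exceeds $1/2$ for large $z_*$.

These increments are independent of $S_n$ on $[-z_*,z_*]$. On that interval, by the invariance principle, $S_n$ converges to a nondegenerate two-sided Brownian motion with smooth drift. The limit stays in $(-\beta^3,\beta^3)$ with positive probability. This proves the assertion.

On $B_n$, the residuals $y_i-f_1(t_i)$ satisfy (7) with $J=[s^*-2v,s^*+2v]$, $\eta=\beta v$ and constant $8$. On $B_n\cap E_n$, Lemma 2.3 applied to $f_1$ therefore gives $|\hat d-f_1|\le C\beta^2v^2$ on $[s^*-v,s^*+v]$. At $s=s^*+vz$ with $|z|\le1$, it follows that
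$$(s-p)\hat d(s)=\pi(s^*)+v^2\big(\Phi(z)+O(\beta^2)+o(1)\big),$$
where $\Phi(z)=(s^*-p)\varphi(z)+\pi''(s^*)z^2/2$.

Since $\Phi(0)=0<\Phi'(0)$, there are $z_0,z_1\in(0,1)$ with $\Phi(z_1)>0$ and $\Phi\le\Phi(z_1)/2$ on $[-z_0,z_0]$. For small $\beta$, we conclude that $|\hat s-s^*|\ge z_0v$. By (A4), $\mathcal R(\hat s)\ge z_0^2v^2/M$. □

### 3.3 Minimax Pricing and Order Quantity

By (15), the robust order quantity falls short of demand by about $\Delta_\rho$. This is the cost of its guarantee. At $\rho\asymp n^{-5/7}$ the cost is of order $n^{-2/7}$, which outweighs the gain in the price. However, $\Delta_{32\rho}=4\Delta_\rho$, so one more evaluation of the envelope removes it. Define
$$\tilde x_\rho=\tfrac43\,\underline d_\rho(s_\rho)-\tfrac13\,\underline d_{32\rho}(s_\rho).$$

**Theorem 3.4**

*(1). Assume (A1)–(A4), and take $\rho=n^{-5/7}$ or $\kappa=1+n^{-5/7}$. For large $n$,*
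$$\mathbb E\,\mathcal R(s_\rho)\le Cn^{-4/7},\qquad \mathbb E\,\mathcal R(s_\rho,\tilde x_\rho)\le Cn^{-3/7}.$$

*(2). Assume (A2), let the noise be i.i.d. nondegenerate Gaussian, and suppose that some $f$ satisfies (A1) and (A4). Let $\mathfrak C$ be the class of demand functions that satisfy (A1) and (A4) with $2M$ in place of $M$. There is $c_0>0$ such that, for all sufficiently large $n$, every decision rule $(\hat s,\hat x)$ satisfies*
$$\sup_{\mathfrak C}\mathbb E\,\mathcal R(\hat s)\ge c_0n^{-4/7}\qquad\text{and, if }p>0,\qquad\sup_{\mathfrak C}\mathbb E\,\mathcal R(\hat s,\hat x)\ge c_0n^{-3/7}.$$

**Proof:** (1). By Proposition 2.1 and (5), $\epsilon_{min}^2=n^{-1}\sum_i\xi_i^2+o(1)$ on $E_n$. By Bernstein's inequality, $\epsilon_{min}^2\in[1/C,C]$ outside an event of probability $O(n^{-3})$. So in both cases $\rho\asymp n^{-5/7}$ on an event of probability $1-O(n^{-3})$.

On that event, $h_n\asymp n^{-1/7}$ and $r(h_n)\le Ch_n$. Proposition 3.1 and (15) give
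$$|s_\rho-s^*|\le Cn^{-2/7}(1+Y_n),\qquad |\tilde x_\rho-f(s_\rho)|\le Cn^{-3/7}(1+Y_n).$$
Since $\mathcal R(s)\le C(s-s^*)^2$, these bounds have the required expectations.

Off that event, $\mathcal R(s_\rho)\le C$ and $0\le\tilde x_\rho\le\frac43g_0(\underline s)\le C(n^{-1}\sum_iy_i^2)^{1/2}$. The last bound uses the monotonicity of $g_0$ and the fact that projection onto a convex cone does not increase the norm. By the Cauchy–Schwarz inequality, the contribution is $O(n^{-3/2})$.

(2). We use the standard two-point method. Let $v=n^{-1/7}$ and
$$f_1(t)=f(t)+v^3\varphi\big((t-s^*)/v\big),$$
where $\varphi$ is smooth and supported in $[-1,1]$, with $\varphi(0)>0$, $\varphi'(0)>0$ and $|\varphi'''|\le M$.

The profit function $\pi_1$ of $f_1$ converges to $\pi$ in $C^2$, and $\pi''(s^*)\le-2/M$. It follows that $f_1\in\mathfrak C$ for large $n$. Since $\pi_1'(s^*)\asymp v^2$, the optimal price for $f_1$ is at distance at least $v^2/C$ from $s^*$. The two regrets of any price therefore add up to at least a constant times $v^4$.

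Now let $p>0$, and fix a small $\beta>0$. If $|s-s^*|\ge\beta v$, the regret under $f$ is at least $\beta^2v^2/M$. Otherwise $f_1(s)-f(s)\ge\varphi(0)v^3/2$. In either case, the two regrets of any joint decision add up to at least a constant times $v^3$.

The Kullback–Leibler divergence $\mathrm{KL}$ between the two data distributions is $O(nv^7)=O(1)$. The integral of the minimum of their densities is at least $e^{-\mathrm{KL}}/2$ (Tsybakov 2009, Lemma 2.6). Both bounds follow. □

The improvement comes from the envelope, so it extends to other payoffs.

**Corollary 3.5** *Consider $m$ products, each with its own $n$ observations satisfying (A1)–(A3). Let the decision $z=(s_1,\dots,s_m,x)$ range over a compact set with $s_j\in\mathfrak S$. Let the payoff $F(z,d_1(s_1),\dots,d_m(s_m))$ be given by a $C^2$ function $F$ that is nondecreasing in each demand. Suppose that the true payoff lies below its maximum by at least $|z-z^*|^2/M$, for some feasible $z^*$. Then the maximin decision over the sets $\mathfrak D_\rho$, with $\rho=n^{-5/7}$, has expected regret $O(n^{-4/7})$. The constant may depend on $F$, $m$ and the feasible set.*

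**Proof:** By monotonicity, the worst case replaces each $d_j$ by its envelope $\underline d_j$. The difference between the robust and true payoffs is
$$D(z)=\sum_j(\underline d_j-f_j)(s_j)\int_0^1\partial_{d_j}F\big(z,\,f+v(\underline d-f)\big)\,dv .$$
On the intersection of the events $E_n$ for the $m$ products, the integrals are bounded and Lipschitz in $z$.

As in Proposition 3.1, Theorem 2.6 first places the robust decision within $o(h_n)$ of $z^*$. In that neighborhood, $D$ has Lipschitz constant $Cn^{-2/7}(1+Y)$, where $Y$ is the largest of the $m$ variables $Y_n$. The regret is at most $M$ times the square of this constant. Off the event, the regret is bounded. □

Under the growth condition, this covers shared capacity constraints. It also covers the price-setting newsvendor payoff $\mathbb E[s\min\{x,d(s)+\xi\}]-px$, when $\xi$ has a known continuous density and a finite mean. In that model the order quantity needs no correction.

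## 4 An Example with Exponential Demand

Let $f(s)=Ae^{-s/s^*}$, with $s^*$ interior to $\mathfrak S$. Let $p=0$, and let $w$ and $\sigma$ be constant. Then $c(s^*)=f(s^*)/s^{*2}$ and $|\pi''(s^*)|=f(s^*)/s^*$, and $\Delta_\rho$ is proportional to $e^{-s/(5s^*)}$.

With $h=h_\rho(s^*)$, Theorem 3.2 shows that the robust price has asymptotic bias $-h^2/(5s^*)$. Its relative loss of profit is
$$\frac{\mathbb E\,\mathcal R(s_\rho)}{\pi(s^*)}\sim\frac1{50}\Big(\frac h{s^*}\Big)^4+\frac{21\,\sigma^2s^{*2}}{f(s^*)^2\,nwh^3},\qquad \rho=\frac{c(s^*)^2wh^5}{60}.$$
The best bandwidth satisfies
$$h^7=\frac{1575\,\sigma^2s^{*6}}{2f(s^*)^2nw}.$$
At this choice, the nominal price loses more by a factor of order at least $n^{6/35}$.

The bias also depends on the design of the market study. For any $f$ satisfying our assumptions, $\mu=0$ if $w(s)$ is proportional to $(s-p)^{5/2}|f''(s)|^{1/2}$ near $s^*$.

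## 5 Conclusions

For smooth, strictly curved demand, the tolerance of the functionally robust model is a bandwidth. The worst case over the uncertainty set averages the noise with an explicit kernel and subtracts a smooth margin. As a result, robustness improves the order of the pricing regret on every instance satisfying (A1)–(A4). The choice $\kappa=1+n^{-5/7}$, which involves no unknown quantity, attains the minimax rate.

These are large-sample results. They do not cover demand with kinks or linear stretches, a bounded number of distinct test prices, or demand that depends jointly on several prices.
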